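# Separable reductions and rich families for bornological subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabian and Ioffe showed that the existence of Fréchet subgradients with prescribed norm estimates is separably reducible by a rich family. We extend their theorem to subdifferentials defined by bornologies containing the compact sets. A condition on the bornology, involving neither functions nor functionals, is always necessary for the reduction. It is also sufficient if the space is Asplund, if the bornology consists of relatively weakly compact sets, or if the bornology is countably determined. Subgradients are then lifted by a linear isometry. These cases include the Fréchet, weak Hadamard and Hadamard bornologies of every Banach space. For the weak Hadamard subdifferential, the reduction holds in $L_1(\mu)$ with $\mu$ σ-finite, and in a space without copies of $\ell_1$ it holds exactly when the space is weakly Lindelöf determined. For the Hadamard subdifferential it holds only in separable spaces.

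*Key words and phrases.* Separable reduction, rich family, bornology, weak Hadamard subdifferential, weakly Lindelöf determined space.

## 1. Prologue

All Banach spaces are real, and $X$ is always infinite-dimensional. We write $B_X$ for its closed unit ball, $\operatorname{dens}X$ for its density character and $\mathcal S(X)$ for the set of its closed separable subspaces. The positive rationals are denoted by $\mathbb Q_+$. Separable reduction will always mean reduction by a family of the following kind.

**Definition 1.1** ([Borwein-Moors00]). A family $\mathcal R\subset\mathcal S(X)$ is *rich* if it is *cofinal* (every member of $\mathcal S(X)$ lies in a member of $\mathcal R$) and *σ-complete* (it contains the closure of the union of each of its increasing sequences).

**Proposition 1.2** ([Borwein-Moors00]). *A countable intersection of rich families is rich.*

Consider a function $f$ on $X$, bounded linear operators $A_i:X_i\to X$, and constants $c,\varepsilon_i,\rho_i$, $i=1,\dots,k$. Theorem 4.1 of [Fabian-Ioffe16] provides a rich family of *blocks* $Y\times Y_1\times\dots\times Y_k$, with $A_i(Y_i)\subset Y$, having the following property. If $f|_Y$ has a Fréchet subgradient $y^*$ at $x\in Y$ with
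$$\|y^*\|\le c,\qquad \big|\|(A_i|_{Y_i})^*y^*\|-\rho_i\big|<\varepsilon_i\quad(i=1,\dots,k),$$
then $f$ has a Fréchet subgradient at $x$ obeying the corresponding estimates. For Asplund $X$, Cúth and Fabian sharpened this to an isometric extension of all subgradients [Cúth-Fabian16, Theorem 3.1]. General frameworks for separable reduction are developed in [Cúth18] and [Fabian-Ioffe-Revalski22].

Fréchet subgradients are tested along all bounded sequences of directions. What survives if we test only along relatively weakly compact, or relatively compact, sequences? A familiar example shows that something is lost. Let $\Gamma$ be uncountable and let $f=-\|\cdot\|$ on $\ell_1(\Gamma)$. Every $x$ vanishes at some coordinate $\gamma$, so $f(x+te_\gamma)=f(x)-|t|$, and $f$ has no Hadamard subgradient at $x$. On the other hand, the spaces $\ell_1(\Gamma_0)$ with $\Gamma_0$ countable form a rich family, and the restriction of $f$ to such a space is Hadamard differentiable at each point of full support. By Proposition 1.2, no rich family reduces the subdifferentiability of $f$.

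We isolate the obstruction and show that, for the classical bornologies, it is the only one. Theorem 4.1 below gives the criterion and contains the theorem of Fabian and Ioffe. Its consequences are as follows (WCG means weakly compactly generated, WLD means weakly Lindelöf determined).

| Subdifferential | The reduction holds |
|---|---|
| Fréchet | in every space |
| weak Hadamard | only in WLD spaces; in all WLD spaces without copies of $\ell_1$; in all strongly WCG spaces; not in all WCG spaces |
| Hadamard | exactly in separable spaces |

Each failure asserted here is witnessed by a Lipschitz function.

Two of our tools are borrowed. Extension operators obtained as limits of finite-dimensional maps go back to Lindenstrauss, [Heinrich-Mankiewicz82] and [Sims-Yost89]; see [Candido-Cúth-Smetana23] for a recent treatment. Projections defined by countable norming sets are standard in nonseparable theory, and we follow [Kubiś09].

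## 2. A primal condition on bornologies

A *bornology* will mean a family $\beta$ of bounded subsets of $X$ that contains the compact sets and is stable under taking subsets, sums $B_1+B_2$, and the sets $[-r,r]B$. A *β-sequence* is a sequence whose range belongs to $\beta$. Convergent sequences are β-sequences. So are subsequences and sums of β-sequences, and their products with bounded scalar sequences.

Let $f:X\to(-\infty,+\infty]$ be finite at $x$. As usual (cf. [Borwein-Preiss87]), $x^*\in\partial_\beta f(x)$ means that
$$\liminf_{n\to\infty}\Big(\frac{f(x+t_nh_n)-f(x)}{t_n}-\langle x^*,h_n\rangle\Big)\ge0$$
for every β-sequence $(h_n)$ and all positive $t_n\to0$. If the expression always tends to $0$, then $x^*$ is the *β-derivative* of $f$ at $x$. We put $\partial_\beta f(x)=\emptyset$ when $f(x)=+\infty$. For $f|_Y$ we use the β-sequences lying in $Y$. The bounded, the relatively weakly compact and the relatively compact sets give the Fréchet, weak Hadamard and Hadamard notions, respectively.

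A sequence $(D_n)$ of subsets of $X$ is *hit* if there are $n_1<n_2<\cdots$ and a β-sequence $(h_j)$ with $h_j\in D_{n_j}$.

**Definition 2.1.** Let $\varepsilon\ge0$. The bornology $\beta$ is *ε-reflecting* if, for every family $\mathcal D$ of at most $\operatorname{dens}X$ subsets of $X$, one can assign a countable set $C(s)\subset X$ to each finite sequence $s$ in $\mathcal D$ so that the following holds. Whenever a sequence $(D_n)$ in $\mathcal D$ is hit, so is
$$\big((D_n+\varepsilon B_X)\cap C_\infty\big)_n,\qquad\text{where } C_\infty=\bigcup_mC(D_1,\dots,D_m).$$
We say *reflecting* for $0$-reflecting.

If $X$ is separable, every bornology is reflecting: take $C(D_1,\dots,D_m)$ dense in $D_m$.

Call $f:X\to\mathbb R$ *β-irreducible* if every rich family contains a space $Y$ with a point $x\in Y$ such that $f|_Y$ has β-derivative $0$ at $x$, while $\partial_\beta f(x)=\emptyset$. For such an $f$, neither subdifferentiability nor differentiability is separably reducible.

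**Proposition 2.2.** *If $\beta$ is not reflecting, there is a lower semicontinuous β-irreducible function. If $\beta$ is not ε-reflecting for some $\varepsilon>0$, there is a Lipschitz one.*

*Proof.* We prove the contrapositives together, with $\varepsilon=0$ in the first case and arbitrary $\varepsilon\in(0,1]$ in the second. It suffices to treat families $\mathcal D$ of subsets of $B_X$. Indeed, β-sequences are bounded, so if $C_r$ works with $\varepsilon/r$ for the sets $r^{-1}D\cap B_X$, then $\bigcup_{r\in\mathbb N}rC_r$ works with $\varepsilon$ for the sets $D$.

*The function.* Fix norm-one $u\in X$ and $u^*\in X^*$ with $\langle u^*,u\rangle=1$. Riesz's lemma and transfinite induction give vectors $e_D\in B_X\cap\ker u^*$, $D\in\mathcal D$, at mutual distances at least $1/2$. Put $\rho_n=8^{-n^2}$ and $t_n=8^{-n^2-n}$. For a finite or infinite sequence $s=(D_1,D_2,\dots)$ in $\mathcal D$, let $x_s=\sum_j\rho_je_{D_j}$.

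Let $b$ be an infinite sequence, $b|n$ its initial segment of length $n$, and $s\ne b|n$ another sequence of length $n$. Then
$$\|x_b-x_{b|n}\|\le8^{-n}t_n,\qquad \|x_b-x_s\|\ge\tfrac15\,8^nt_n.\tag{2.1}$$
The first estimate is immediate. If $s$ and $b$ first differ at $j\le n$, then $\|x_b-x_s\|\ge\rho_j/2-2\rho_j/7\ge\rho_n/5$, which is the second.

Let $G_n$ be the closure of the union of the sets $x_s+t_n(4u+D_n)$ over all $s=(D_1,\dots,D_n)$. On $G_n$ we have $3t_n\le u^*\le5t_n$, so these sets are disjoint. If $\varepsilon=0$, put $f=-t_n$ on $G_n$ and $f=0$ outside $\bigcup_n G_n$; this function is lower semicontinuous. If $\varepsilon>0$, take the Lipschitz function
$$f=-\sup_n\big(\tfrac12\varepsilon t_n-\operatorname{dist}(\cdot,G_n)\big)^+.$$
In both cases $f\le0$, $f$ vanishes on $\ker u^*$, and for some $c>0$ we have $f\le-ct_n$ on each $G_n$. Moreover, if $f(z)<0$, there is $n$ such that
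$$f(z)\ge-t_n,\qquad\operatorname{dist}(z,G_n)\le\tfrac12\varepsilon t_n,\qquad\langle u^*,z\rangle\ge2t_n.\tag{2.2}$$

*The sets $C(s)$.* Let $\mathcal R$ be a rich family witnessing that $f$ is not β-irreducible. By induction on the length of $s=(D_1,\dots,D_n)$, choose $Y_s\in\mathcal R$ containing $u$, $e_{D_n}$ and, if $n>1$, $Y_{s|(n-1)}$. Let $C(s)$ consist of a countable dense subset of $Y_s$ and, for each $i\le n$, a countable subset of $D_i$ that has the same distance as $D_i$ from every point of $Y_s$.

Suppose that $b=(D_n)$ is hit by a β-sequence $h_j\in D_{n_j}$. Put $Y=\overline{\bigcup_nY_{b|n}}$. Then $Y\in\mathcal R$ and $x_b\in Y$. Since $f\le0=f(x_b)$, only $0$ can be a subgradient at $x_b$. Consider the points $w_j=x_{b|n_j}+t_{n_j}(4u+h_j)$. We have $f(w_j)\le-ct_{n_j}$, and $\big((w_j-x_b)/t_{n_j}\big)$ is a β-sequence by (2.1). Hence $\partial_\beta f(x_b)=\emptyset$.

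Consequently $0$ is not the β-derivative of $f|_Y$ at $x_b$. So there are $\delta>0$, positive $\theta_j\to0$ and a β-sequence $(v_j)$ in $Y$ such that $z_j=x_b+\theta_jv_j$ satisfies $f(z_j)<-\delta\theta_j$. Let $m_j$ be the index that (2.2) provides for $z_j$. Then $\lambda_j:=\theta_j/t_{m_j}<1/\delta$ and $2t_{m_j}\le\theta_j\|v_j\|\to0$. We may therefore assume that $m_1<m_2<\cdots$.

By (2.2), there are a sequence $s_j$ of length $m_j$ and a point $a_j$ in its last term such that
$$\Big\|\lambda_jv_j-4u-a_j+\frac{x_b-x_{s_j}}{t_{m_j}}\Big\|\le\frac\varepsilon2+\frac1j.$$
Thus the quotients $(x_b-x_{s_j})/t_{m_j}$ are bounded. By (2.1), $s_j=b|m_j$ for large $j$, and the quotients tend to $0$. Hence $k_j=\lambda_jv_j-4u$ is a β-sequence in $Y$ with
$$\limsup_j\operatorname{dist}(k_j,D_{m_j})\le\varepsilon/2.$$
The set $C_\infty\cap Y$ is dense in $Y$, and $\operatorname{dist}(y,D_i\cap C_\infty)=\operatorname{dist}(y,D_i)$ for all $y\in Y$ and all $i$. Use the first fact if $\varepsilon>0$ and the second if $\varepsilon=0$. For large $j$ we obtain $k_j'\in(D_{m_j}+\varepsilon B_X)\cap C_\infty$ with $\|k_j'-k_j\|\to0$. These points form a β-sequence. ∎

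For the converse we shall distinguish three situations.

- **(A)** $X$ is an Asplund space.
- **(B)** Every member of $\beta$ is relatively weakly compact.
- **(C)** $\beta$ is *countably determined*. This means that there is a countable family $\mathcal N$ of subsets of $X$ such that each $B\in\beta$ has supersets $N_1,N_2,\ldots\in\mathcal N$ for which every choice $k_n\in N_1\cap\dots\cap N_n$ is a β-sequence.

The Hadamard and weak Hadamard bornologies satisfy (B). The Fréchet bornology satisfies (C), with $\mathcal N=\{mB_X:m\in\mathbb N\}$.

## 3. Rich families associated with reflection

For each $n$, fix a maximal set $I_n\subset X$ whose points are at mutual distances at least $1/n$. Their union $I$ is dense and has cardinality $\operatorname{dens}X$, and $I\cap Y$ is countable for $Y\in\mathcal S(X)$. For $d\in I$, fix a norm-one $\varphi_d\in X^*$ with $\langle\varphi_d,d\rangle=\|d\|$.

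Call $Y\in\mathcal S(X)$ *regular* if $I\cap Y$ is dense in $Y$ and, for every $n$, each $d\in I_n$ with $\operatorname{dist}(d,Y)<1/(2n)$ belongs to $Y$. If $Y_1\subset Y_2\subset\cdots$ are regular and $Y=\overline{\bigcup_jY_j}$, it follows from the definition that $Y$ is regular and
$$I\cap Y=\bigcup_j(I\cap Y_j).\tag{3.1}$$

**Lemma 3.1.** *Let a countable set $\sigma(J)\subset X$ be given for each finite $J\subset I$. The regular spaces $Y$ such that $\sigma(J)\subset Y$ for all finite $J\subset I\cap Y$ form a rich family.*

*Proof.* The σ-completeness follows from (3.1). For cofinality, start with any $Z_0\in\mathcal S(X)$. Given $Z_m$, let $Z_{m+1}$ be the closed linear span of:

- a countable subset of $I$ whose closure contains $Z_m$;
- all $d\in I_n$, $n\in\mathbb N$, with $\operatorname{dist}(d,Z_m)<1/(2n)$;
- all $\sigma(J)$ with $J\subset I\cap Z_m$ finite.

The second set is countable, because the open balls of radius $1/(2n)$ centred in $I_n$ are disjoint. The space $Y=\overline{\bigcup_mZ_m}$ is regular and $I\cap Y=\bigcup_m(I\cap Z_m)$. So $Y$ belongs to the family. ∎

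A *system* assigns to each $d\in I$ a countable family $\mathcal D_d$ of subsets of $X$. For $S\subset X$, let $\mathcal D[S]$ consist of $X$ and all finite intersections of members of $\bigcup_{d\in I\cap S}\mathcal D_d$.

**Lemma 3.2.** *Let $\beta$ be ε-reflecting. For every system there is a rich family of regular spaces $Y$ such that $((D_n+\varepsilon B_X)\cap Y)_n$ is hit whenever $(D_n)$ is a hit sequence in $\mathcal D[Y]$.*

*Proof.* Apply Definition 2.1 to $\mathcal D[X]$. In Lemma 3.1, let $\sigma(J)$ be the union of the sets $C(s)$ over all finite sequences $s$ in $\mathcal D[J]$. Then $C_\infty\subset Y$ for every sequence in $\mathcal D[Y]$. ∎

Given a system and a regular $Y$, we say that $x^*\in X^*$ is *traced in $Y$* if the following holds. Whenever $(h_n)$ is a β-sequence and $h_n\in D_n\in\mathcal D[Y]$, there are $n_1<n_2<\cdots$ and a β-sequence $k_j\in D_{n_j}\cap Y$ with
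$$\langle x^*,k_j-h_{n_j}\rangle\to0.$$

**Lemma 3.3.** *Let $x^*$ be traced in $Y$.*

(a) *$\sup_Dx^*=\sup_{D\cap Y}x^*$ for every $D\in\mathcal D[Y]$.*

(b) *Let $f:X\to(-\infty,+\infty]$, and assume that each $\mathcal D_d$ contains the sets*
$$\{z:f(d+\theta z)<q\},\qquad\theta\in\mathbb Q_+,\ q\in\mathbb Q.\tag{3.2}$$
*Then, for $x\in Y$, we have $x^*\in\partial_\beta f(x)$ if and only if $x^*|_Y\in\partial_\beta(f|_Y)(x)$.*

*Proof.* For (a), use constant sequences. In (b), necessity is clear. Suppose that $f(x)$ is finite and $x^*\notin\partial_\beta f(x)$. There are $\delta>0$, positive $t_n\to0$, a β-sequence $(h_n)$ and rationals $q_n$ with
$$f(x+t_nh_n)<q_n<f(x)+t_n(\langle x^*,h_n\rangle-\delta).$$
Choose rational $\theta_n\in[t_n,2t_n]$ and $d_n\in I\cap Y$ with $\|d_n-x\|<t_n/n$. Then $g_n=(x+t_nh_n-d_n)/\theta_n$ is a β-sequence, and
$$g_n\in D_n:=\{z:f(d_n+\theta_nz)<q_n\}\in\mathcal D[Y].$$
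Take a β-sequence $k_j\in D_{n_j}\cap Y$ with $\langle x^*,k_j-g_{n_j}\rangle\to0$. Writing $n$ for $n_j$, put $v_j=(d_n+\theta_nk_j-x)/t_n$. This is a β-sequence in $Y$, and $v_j-h_n=(\theta_n/t_n)(k_j-g_n)$. Hence
$$f(x+t_nv_j)<q_n<f(x)+t_n\big(\langle x^*,v_j\rangle-\delta+o(1)\big),$$
so $x^*|_Y\notin\partial_\beta(f|_Y)(x)$. ∎

It remains to find enough traced functionals. By the *slabs* of $\varphi\in X^*$ we mean the sets $\{z:|\langle\varphi,z\rangle-q|<r\}$ with $q\in\mathbb Q$ and $r\in\mathbb Q_+$.

**Proposition 3.4.** *Assume either (C), or that $\beta$ is reflecting and (A) or (B) holds. For every system there is a rich family of regular spaces $Y$, each admitting a linear map $E:Y^*\to X^*$ such that $Ey^*$ extends $y^*$ and is traced in $Y$ for all $y^*\in Y^*$.*

*Proof.* We may enlarge the system, since this only strengthens the conclusion.

*Cases (A) and (B).* Under (A) we have $\operatorname{dens}X^*=\operatorname{dens}X$, so we can choose a dense subset $\{\psi_d:d\in I\}$ of $X^*$. Under (B), put $\psi_d=0$. Add the slabs of $\varphi_d$ and $\psi_d$ to $\mathcal D_d$, and take $Y$ in the family of Lemma 3.2 with $\varepsilon=0$. Put $W_Y=\{\varphi_d,\psi_d:d\in I\cap Y\}$. Let $\Phi_Y$ be the space of all $x^*\in X^*$ such that $\langle x^*,z_n\rangle\to0$ whenever $(z_n)$ is a β-sequence with $\langle\varphi,z_n\rangle\to0$ for every $\varphi\in W_Y$.

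Every $x^*\in\Phi_Y$ is traced in $Y$. Indeed, let $(h_n)$ be a β-sequence with $h_n\in D_n\in\mathcal D[Y]$. Enumerate $W_Y$. Intersect $D_n$ with slabs that have $r=1/n$ and contain $h_n$, one for each of the first $n$ functionals. The smaller sets are still hit. Lemma 3.2 gives a β-sequence $k_j\in D_{n_j}\cap Y$ with $\langle\varphi,k_j-h_{n_j}\rangle\to0$ for all $\varphi\in W_Y$. The same then holds for $x^*$.

By Lemma 3.3(a) with $D=X$, the restriction map $\Phi_Y\to Y^*$ is injective. We show that it is onto for a rich family of spaces $Y$; its inverse is then the required $E$.

Under (B), let $K$ be the weak\* closed absolutely convex hull of $W_Y$. The set $K|_Y\subset B_{Y^*}$ is weak\* compact, absolutely convex and norms $Y$. So it equals $B_{Y^*}$. If $(z_n)$ is as in the definition of $\Phi_Y$, all its weak cluster points are annihilated by $W_Y$, hence by $K$. Since $(z_n)$ is relatively weakly compact, $K\subset\Phi_Y$.

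Under (A), $\Phi_Y$ contains the norm closed linear span $Z_Y$ of $W_Y$. By [Cúth-Fabian16, Theorem 2.3], an Asplund space $X$ admits a rich family of rectangles $V\times Z\subset X\times X^*$ with $Z|_V=V^*$. By Lemma 3.1 and (3.1), the rectangles $Y\times Z_Y$ with $Y$ regular also form a rich family. Intersect these two families. The first coordinates of the intersection form a rich family, again by (3.1), and for them $Z_Y|_Y=Y^*$. Proposition 1.2 finishes this case.

*Case (C).* Add to $\mathcal D_d$ the members of $\mathcal N$ and the balls $rB_X$ and $d+rB_X$, $r\in\mathbb Q_+$. For finite $J\subset I$, consider all finite lists of conditions
$$q_{i1}v_1+\dots+q_{ip}v_p\in D_i\quad(i=1,\dots,m),\qquad q_{il}\in\mathbb Q,\ D_i\in\mathcal D[J].$$
For each list that has a solution in $X^p$, put the coordinates of one solution into $\sigma(J)$. Take $Y$ in the family of Lemma 3.1.

Let $\alpha=(H,\mathcal A)$ run through the pairs of finite sets $H\subset X$ and $\mathcal A\subset\mathcal D[Y]$, directed by inclusion. Express the elements of $H$ in a $\mathbb Q$-basis of $\operatorname{span}_{\mathbb Q}H$. The true statements "$h\in D$", for $h\in H$ and $D\in\mathcal A$, then form a solvable list, which therefore has a solution in $Y$. This gives a $\mathbb Q$-linear map $T_\alpha:\operatorname{span}_{\mathbb Q}H\to Y$ such that
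$$T_\alpha h\in D\quad\text{whenever } D\in\mathcal A\text{ and }h\in H\cap D.$$
Because of the balls, $\limsup_\alpha\|T_\alpha h\|\le\|h\|$ for $h\in X$, and $T_\alpha h\to h$ for $h\in Y$. Fix an ultrafilter $\mathcal U$ containing the tails of the index set, and put
$$\langle Ey^*,h\rangle=\lim_{\mathcal U}\langle y^*,T_\alpha h\rangle.$$
This is additive and bounded in $h$, so $Ey^*\in X^*$. It is linear in $y^*$, and $Ey^*$ extends $y^*$.

Let $(h_n)$ be a β-sequence with $h_n\in D_n\in\mathcal D[Y]$, and take $N_1,N_2,\dots$ from (C) for its range. For each $n$, choose $\alpha$ so that $k_n=T_\alpha h_n$ lies in $D_n\cap N_1\cap\dots\cap N_n$ and $|\langle y^*,k_n\rangle-\langle Ey^*,h_n\rangle|<1/n$. Then $(k_n)$ is a β-sequence in $Y$. Thus $Ey^*$ is traced in $Y$. ∎

## 4. Main result

**Theorem 4.1.** *For every bornology $\beta$ on $X$ the following assertions are equivalent.*

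(i) *$\beta$ is reflecting.*

(ii) *For every $f:X\to(-\infty,+\infty]$ there is a rich family $\mathcal R$ such that $0\in\partial_\beta f(x)$ whenever $Y\in\mathcal R$, $x\in Y$ and $0\in\partial_\beta(f|_Y)(x)$.*

(iii) *No lower semicontinuous function on $X$ is β-irreducible.*

*If one of (A), (B), (C) holds, they are also equivalent to the following.*

(iv) *Let $f_1,f_2,\ldots:X\to(-\infty,+\infty]$ be functions, and let $A_i:X_i\to X$, $i=1,\dots,k$ $(k\ge0)$, be bounded linear operators between Banach spaces. There is a rich family of blocks $Y\times Y_1\times\dots\times Y_k$ in $X\times X_1\times\dots\times X_k$, with $A_i(Y_i)\subset Y$, each admitting a linear map $E:Y^*\to X^*$ such that*
$$(Ey^*)|_Y=y^*,\qquad\|Ey^*\|=\|y^*\|,\qquad\|A_i^*Ey^*\|=\|(A_i|_{Y_i})^*y^*\|,$$
$$y^*\in\partial_\beta(f_m|_Y)(x)\iff Ey^*\in\partial_\beta f_m(x)$$
*for all $y^*\in Y^*$, $x\in Y$, $i\le k$ and $m\in\mathbb N$.*

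*Under (C), all four assertions are true.*

*Proof.* The implications (iv)⇒(ii)⇒(iii) are immediate, and (iii)⇒(i) is Proposition 2.2. For (i)⇒(ii), apply Lemma 3.2 to the system (3.2). It says that the zero functional is traced in $Y$, so Lemma 3.3(b) applies.

Now assume (C), or assume (i) together with (A) or (B). Let $\mathcal D_d$ consist of $B_X$, the sets $A_i(B_{X_i})$, and the sets (3.2) for all the functions $f_m$. Let $\mathcal R$ and the maps $E$ be given by Proposition 3.4. Lemma 3.3 yields $\|Ey^*\|=\|y^*\|$ and the assertion about subgradients.

Consider the blocks with $Y\in\mathcal R$, $A_i(Y_i)\subset Y$ and
$$\operatorname{dist}(y,A_i(B_{Y_i}))=\operatorname{dist}(y,A_i(B_{X_i}))\qquad(y\in Y,\ i\le k).\tag{4.1}$$
Both sides of (4.1) are continuous in $y$, and the left side can only decrease when $Y_i$ grows. Hence this family is σ-complete. For cofinality, alternate two steps: enlarge each $Y_i$ so that (4.1) holds on a countable dense subset of the current $Y$, and then enlarge $Y$ within $\mathcal R$ to contain every $A_i(Y_i)$. The closure of the union of the resulting blocks belongs to the family.

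By (4.1), $A_i(B_{X_i})\cap Y$ lies in the closure of $A_i(B_{Y_i})$. So Lemma 3.3(a) gives
$$\|A_i^*Ey^*\|=\sup_{A_i(B_{X_i})\cap Y}y^*\le\|(A_i|_{Y_i})^*y^*\|.$$
The reverse inequality holds because $Ey^*$ extends $y^*$. ∎

Assertion (iv) implies the statement of [Fabian-Ioffe16, Theorem 4.1] with $\partial_\beta$ in place of $\partial_F$, for all constants $c,\varepsilon_i,\rho_i$ at once. The Fréchet bornology satisfies (C), so the original theorem is included. The linearity of $E$ also gives the reductions needed for fuzzy sum rules and for differentiability.

**Corollary 4.2.** *Assume (iv), and let $f_1,\dots,f_m:X\to(-\infty,+\infty]$ and $g:X\to\mathbb R$. There is a rich family of spaces $Y$ with the following two properties.*

(a) *Whenever $x_l\in Y$ and $y_l^*\in\partial_\beta(f_l|_Y)(x_l)$, $l\le m$, there are extensions $x_l^*\in\partial_\beta f_l(x_l)$ such that $\|\sum\lambda_lx_l^*\|=\|\sum\lambda_ly_l^*\|$ for all real $\lambda_l$.*

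(b) *$g$ has a β-derivative at $x\in Y$ if and only if $g|_Y$ has one.*

*Proof.* Apply (iv) to $f_1,\dots,f_m,g,-g$. For (a), take $x_l^*=Ey_l^*$. If $y^*$ is the β-derivative of $g|_Y$ at $x$, then $\pm Ey^*\in\partial_\beta(\pm g)(x)$, which gives the nontrivial half of (b). ∎

We now test the criterion on the other two classical bornologies. Both satisfy (B).

**Theorem 4.3.** *Let $\beta$ be the Hadamard bornology. If $X$ is separable, then (iv) holds. Otherwise there is a β-irreducible Lipschitz function on $X$. In particular, Gâteaux differentiability of Lipschitz functions is not separably reducible in any nonseparable Banach space.*

*Proof.* The separable case was noted after Definition 2.1. Let $X$ be nonseparable. By Proposition 2.2, it suffices to show that $\beta$ is not $\frac18$-reflecting. Choose $e_\alpha\in B_X$, $\alpha<\omega_1$, at mutual distances at least $1/2$, and distinct $r_\alpha\in\{0,1\}^{\mathbb N}$. For $w\in\{0,1\}^n$, $n\in\mathbb N$, put $D_w=\{e_\alpha:r_\alpha|n=w\}$.

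This family is countable. So, for any assignment $s\mapsto C(s)$, the union $C$ of all the sets $C(s)$ is countable. Choose $\alpha$ with $\operatorname{dist}(e_\alpha,C)>1/8$. The sequence $(D_{r_\alpha|n})$ is hit by the constant sequence $e_\alpha$.

Suppose that $k_j\in C$, $\|k_j-e_{\alpha_j}\|\le1/8$ and $r_{\alpha_j}|n_j=r_\alpha|n_j$, where $n_j\to\infty$. Then $\alpha_j\ne\alpha$ and $r_{\alpha_j}\to r_\alpha$, so there are infinitely many distinct $\alpha_j$. The corresponding $k_j$ are at mutual distances at least $1/4$. Thus $(k_j)$ is not a β-sequence.

The last assertion follows because Gâteaux and Hadamard differentiability coincide for Lipschitz functions. ∎

The space $X$ is *WLD* if it has a linearly dense subset $\Gamma$ such that $\operatorname{supp}\varphi=\{\gamma\in\Gamma:\langle\varphi,\gamma\rangle\ne0\}$ is countable for each $\varphi\in X^*$. It is *strongly WCG* if there is a weakly compact $K$ such that, for each $m\in\mathbb N$, every weakly compact set lies in $nK+m^{-1}B_X$ for some $n$. The spaces $L_1(\mu)$ with $\mu$ σ-finite are strongly WCG [Schlüchtermann-Wheeler88]. We shall use two known results.

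- **(F1)** Let $\mathcal R$ be a rich family, and let $P_Y$, $Y\in\mathcal R$, be projections of norm at most one from $X$ onto $Y$, with $P_YP_Z=P_ZP_Y=P_Y$ for $Y\subset Z$. If $X^*=\bigcup_YP_Y^*X^*$, then $X$ is WLD. Such projections form a full projectional skeleton; see [Kubiś09, Section 5] and [Kalenda20].
- **(F2)** If $X$ contains no copy of $\ell_1$, every point in the weak closure of a bounded countable set $G\subset X$ is the weak limit of a sequence in $G$. This rests on work of Rosenthal and of Bourgain, Fremlin and Talagrand; see [Kalenda11, Theorem 2.4].

**Theorem 4.4.** *Let $\beta$ be the weak Hadamard bornology.*

(a) *If $X$ is not WLD, there is a β-irreducible Lipschitz function on $X$.*

(b) *If $X$ is WLD and contains no copy of $\ell_1$, then (iv) holds.*

(c) *If $X$ is strongly WCG, then (iv) holds.*

*Thus, for a space without copies of $\ell_1$, assertion (iv) is equivalent to being WLD.*

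*Proof.* (a) Suppose that there is no such function. By Proposition 2.2, $\beta$ is $\frac1m$-reflecting for every $m$. Fix $\psi\in B_{X^*}$, and let $\mathcal D_d$ consist of the slabs of $\varphi_d$ and of $\psi$. Let $\mathcal R_\psi$ be the intersection, over $m$, of the families given by Lemma 3.2 with $\varepsilon=1/m$.

Take $Y\in\mathcal R_\psi$ and $h\in X$, and put $W_Y=\{\varphi_d:d\in I\cap Y\}$. Enumerate $W_Y\cup\{\psi\}$. Choose $D_n\in\mathcal D[Y]$ containing $h$, on which each of the first $n$ functionals differs from its value at $h$ by less than $2/n$. This sequence is hit, so $((D_n+m^{-1}B_X)\cap Y)_n$ is hit as well. A weak cluster point $y_m\in Y$ of a witnessing sequence satisfies
$$|\langle\varphi,y_m-h\rangle|\le1/m\qquad(\varphi\in W_Y\cup\{\psi\}).$$
Since $W_Y$ norms $Y$, the sequence $(y_m)$ is Cauchy. Its limit $P_Yh$ is the only point of $Y$ at which all members of $W_Y$ take the same values as at $h$.

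So $P_Y$ is a projection onto $Y$ with kernel $(W_Y)_\perp$ and norm at most one. It does not depend on $\psi$, and $P_Y^*\psi=\psi$. If $Y\subset Z$, then $W_Y\subset W_Z$, whence $P_YP_Z=P_ZP_Y=P_Y$. Finally, $\mathcal R_0\cap\mathcal R_\psi\neq\emptyset$ for every $\psi$. Thus (F1), applied to $\mathcal R_0$, shows that $X$ is WLD.

(b) We show that $\beta$ is reflecting. Let $\Gamma$ be as in the definition of WLD. For every $c\in X$, fix a functional in $B_{X^*}$ that norms $c$. Next, given $D\subset X$, $y\in X$, $p\in\mathbb N$ and $\eta\in\mathbb Q_+$, consider the weak\* compact sets
$$Z_a=\Big\{(\psi_1,\dots,\psi_p)\in(B_{X^*})^p:\max_l|\langle\psi_l,a-y\rangle|\ge\eta\Big\},\qquad a\in D.$$
If they have a common element, fix one. Otherwise fix a finite subset of $D$ over which their intersection is already empty. A similar use of compactness occurs in the proof of Kaplansky's theorem on weak closures.

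For $s=(D_1,\dots,D_m)$, let $C(s)\subset X$ and $W(s)\subset X^*$ be the smallest sets with the following properties:

- $C(s)$ is a $\mathbb Q$-linear subspace, and the chosen norming functional of each $c\in C(s)$ is in $W(s)$;
- $\operatorname{supp}\varphi\subset C(s)$ for $\varphi\in W(s)$;
- for $D=D_i\cap rB_X$ with $i\le m$ and $r\in\mathbb N$, for $y\in C(s)$, and for all $p$ and $\eta$, the chosen functionals lie in $W(s)$ or the chosen finite set lies in $C(s)$, according to the case.

These sets are countable and increase as $s$ is prolonged. Fix an infinite sequence $(D_n)$. Let $C=C_\infty$ and $W$ be the corresponding unions, and put $Y=\overline C$. Since $W$ norms $Y$, the sum $Y+W_\perp$ is direct and closed. It contains $\Gamma$, because $\Gamma\setminus C\subset W_\perp$. Hence there is a bounded projection $P$ of $X$ onto $Y$ with kernel $W_\perp$.

*Claim. If $h\in D:=D_i\cap rB_X$, then $Ph$ lies in the weak closure of $D\cap C$.*

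Otherwise there are $\psi_1,\dots,\psi_p\in B_{X^*}$ and $\eta\in\mathbb Q_+$ with $\max_l|\langle\psi_l,a-Ph\rangle|\ge2\eta$ for all $a\in D\cap C$. Take $y\in C$ with $\|y-Ph\|<\eta$. For these data, $(\psi_1,\dots,\psi_p)\in Z_a$ for every $a\in D\cap C$. So the second alternative cannot have occurred, and $W$ contains the coordinates of an element of $Z_h$. Some $\psi\in W\cap B_{X^*}$ therefore satisfies
$$\eta\le|\langle\psi,h-y\rangle|=|\langle\psi,Ph-y\rangle|<\eta.$$
This contradiction proves the claim.

Now let $(D_n)$ be hit. By the Eberlein–Šmulian theorem, there are $r\in\mathbb N$, indices $n_1<n_2<\cdots$ and points $h_j\in D_{n_j}\cap rB_X$ converging weakly to some $h$. Then $Ph_j\to Ph$ weakly. By the claim, $Ph$ lies in the weak closure of each set
$$H_m=\bigcup_{j\ge m}(D_{n_j}\cap rB_X\cap C).$$
We finish with a standard diagonal device. Take $u$ and $u^*$ with $\langle u^*,u\rangle=1$, and put
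$$G=\bigcup_m\Big\{a+\frac um:\ a\in H_m,\ |\langle u^*,a-Ph\rangle|<\frac1{2m}\Big\}.$$
The weak closure of $G$ contains every $Ph+u/m$, and hence $Ph$. By (F2), a sequence $a_l+u/m_l$ in $G$ converges weakly to $Ph$. Since $\langle u^*,a_l+u/m_l-Ph\rangle>1/(2m_l)$, we have $m_l\to\infty$. Thus $a_l\to Ph$ weakly and $a_l\in H_{m_l}$. A subsequence of $(a_l)$ shows that $(D_n\cap C)$ is hit.

(c) We verify (C) with $\mathcal N=\{nK+m^{-1}B_X:n,m\in\mathbb N\}$. Given $B\in\beta$, choose $N_m=n_mK+m^{-1}B_X\supset B$. Let $k_n\in N_1\cap\dots\cap N_n$. For each $m$, the range of $(k_n)$ lies within distance $1/m$ of a weakly compact set. By Grothendieck's criterion, it is relatively weakly compact. ∎

An Asplund space contains no copy of $\ell_1$, and it is WLD exactly when it is WCG [Fabian97, Section 8.3]. So, among Asplund spaces, the weak Hadamard reduction characterizes the WCG ones. For instance, it holds in $c_0(\Gamma)$ and fails in $C([0,\omega_1])$. The assumption on $\ell_1$ cannot be dropped from (b).

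**Example 4.5.** *There is a WCG space carrying a Lipschitz function that is irreducible for the weak Hadamard bornology.*

Let $L=\omega_1\cup\{\infty\}$ be the one-point compactification of the discrete set $\omega_1$. Then $L^{\mathbb N}$ is an Eberlein compact, so $X=C(L^{\mathbb N})$ is WCG. Let $h_{\alpha,n}$ be the characteristic function of the clopen set
$$\{\xi\in L^{\mathbb N}:\ \xi_n=\alpha\text{ and }\xi_m\ne\alpha\text{ for }m<n\}.$$
These functions are at mutual distance $1$. For fixed $\alpha$ they have disjoint supports, so they tend weakly to $0$.

Take $r_\alpha$ as in Theorem 4.3, and put $D_w=\{h_{\alpha,n}:r_\alpha|n=w\}$ for $w\in\{0,1\}^n$. For any assignment $s\mapsto C(s)$, the union $C$ of all the sets $C(s)$ is again countable. Choose $\alpha$ with $\operatorname{dist}(h_{\alpha,n},C)>1/8$ for all $n$. The sequence $(D_{r_\alpha|n})$ is hit.

Suppose that $k_j\in C$, $\|k_j-h_{\alpha_j,n_j}\|\le1/8$ and $r_{\alpha_j}|n_j=r_\alpha|n_j$, with $n_1<n_2<\cdots$. As before, we may pass to a subsequence with distinct $\alpha_j$. Given $N\subset\mathbb N$, define $\xi$ by $\xi_{n_j}=\alpha_j$ for $j\in N$, with all other coordinates equal to $\infty$. Then $k_j(\xi)\ge7/8$ for $j\in N$, and $k_j(\xi)\le1/8$ otherwise. So $(k_j)$ has no weakly convergent subsequence. The bornology is not $\frac18$-reflecting, and Proposition 2.2 applies.

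**Remark 4.6.** Two questions are not settled here. We do not know whether (i) implies (iv) for bornologies satisfying none of (A), (B), (C). Also, for the weak Hadamard bornology of a WLD space containing $\ell_1$, condition (i) is an exact criterion, but we have not identified it with a classical class of spaces.
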